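# Semidefinite Information Maximization: Learning Graph-smooth Posteriors within a Constant Factor of Optimal on Every Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-supervised classification when the class posterior has Laplacian energy at most a given $\varepsilon$ under a symmetric kernel with values in $[0,1]$. For every input distribution, we show that the minimax squared error with $l$ labels equals, up to an absolute constant, the value of a semidefinite relaxation of *squared-loss mutual information maximization with $l$ classes*. A companion program gives the minimax excess classification error. The duals yield multi-class learners that are closed-form in the labels. Given $n\ge 2l$ inputs with $n\varepsilon\ge\ln n$, these learners come within an absolute constant of the best learner that knows the input distribution. The dependence of $n$ on $\varepsilon$ is optimal up to the logarithm. For deterministic labels and a fixed target error, a similar comparison holds with a square-root loss in $\varepsilon$, which no learner linear in the labels can avoid.

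## 1. Introduction

Many semi-supervised algorithms are designed to have an analytical solution. *Squared-loss mutual information regularization* (SMIR; Niu et al., 2013) is a clear example. It weakens information maximization until the problem is convex, and obtains a multi-class probabilistic classifier from one linear system. This leaves two questions open. How much accuracy is lost by insisting on such a solution? Can the attainable accuracy be found from unlabeled data? The error bounds for SMIR do not answer them: they have no matching lower bounds, and the one that improves with the unlabeled sample needs the hidden labels.

The same questions arise for graph-based learning in general. Matching upper and lower bounds are known under geometric conditions, such as a density bounded above and below on a Euclidean domain. The general minimax theories that we know require the input distribution to be given. In addition, they lose a logarithmic factor, omit the constraint that probabilities are bounded, or use exhaustive search (see Section 4).

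We answer both questions under the basic assumption of graph-based learning, that the class posterior has small Laplacian energy. The kernel is any bounded nonnegative symmetric function, and an upper bound $\varepsilon$ on the energy is given. Nothing is assumed about the input distribution. Our results are the following.

- **Information maximization measures the difficulty of learning.** Maximize squared-loss mutual information over smooth classifiers with as many classes as there are *labels*, and relax the class probabilities to vectors. After normalization, the value is the minimax squared error up to an absolute constant.
- **An analytical solution loses only a constant factor.** The dual problem produces a regularized least-squares learner. On every input distribution, its worst-case risk is within an absolute constant of that of any learner, even one that knows the distribution and has unlimited computation. One version achieves this for squared error and another for excess classification error.
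- **About $l+1/\varepsilon$ inputs suffice, up to a logarithm.** This rests on a dimension-free sampling theorem for the semidefinite program. Order $1/\varepsilon$ inputs are necessary in the worst case.

To our knowledge, no earlier polynomial-time method has such a guarantee. We also treat deterministic labels, where the inputs are fully informative. There a nonlinear learner can do exponentially better, and we determine the loss in smoothness that offsets this advantage.

Section 2 gives the model and the algorithm, and Section 3 states the error bounds. Section 4 discusses earlier work. Section 5 shows by examples that two restrictions are needed. All proofs are in the appendix.

## 2. Semidefinite Information Maximization (SDIM)

### 2.1. Preliminaries

Let $\mathcal X$ be a standard Borel space with a probability measure $P$, called the marginal. There are $c\ge2$ classes, and $p(x)\in\mathbb R^c$ is the vector of class-posterior probabilities. Let $k:\mathcal X^2\to[0,1]$ be symmetric and measurable. It need not be positive semidefinite. Write $d(x)=\int k(x,x')\,dP(x')$ for the degree and $\bar d=\mathbb E_P\,d$ for its mean.

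For a probability measure $\mu$ and a vector-valued function $F$, the *energy* is

$$\mathcal E_\mu(F)=\frac12\iint k(x,x')\|F(x)-F(x')\|^2\,d\mu(x)\,d\mu(x').$$

Niu et al. (2013, Appendix A) show that the convex SMIR regularizer is an empirical energy of rescaled coefficients plus a ridge term. We impose the energy bound on the posterior itself, as is usual in graph-based learning (Zhu et al., 2003; Belkin et al., 2004):

$$\mathcal P_\varepsilon=\{p:\mathcal E_P(p)\le\varepsilon\},\qquad\varepsilon>0.$$

We consider two losses at a point $x$:

- the *squared loss* $\|\hat p(x)-p(x)\|^2$, denoted by sq;
- the *excess classification loss* $\max_y p_y(x)-p_{\hat y(x)}(x)$, denoted by cl.

The risk is the expected loss over the training data and an independent test point. Let $R_{\rm sq}(P)$ and $R_{\rm cl}(P)$ be the minimax risks over $\mathcal P_\varepsilon$. The infimum runs over all randomized learners that receive $l$ i.i.d. labeled examples and know $P$, $k$ and $\varepsilon$. Such learners can simulate any amount of unlabeled data.

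### 2.2. Basic model

Consider a probabilistic classifier $F(x)\in\mathbb R^l$ with $l$ equally likely classes. Its squared-loss mutual information with the input is (Sugiyama et al., 2011; Niu et al., 2013)

$$\mathrm{SMI}=\frac l2\,\mathbb E\|F\|^2-\frac12 .$$

Such a classifier satisfies $\|F(x)\|\le1$. By Jensen's inequality, it also satisfies $\mathbb E FF^\top\preceq I/l$. We keep these two properties and drop the requirement that $F(x)$ be a probability vector.

Call a measurable function $F:\mathcal X\to\mathbb R^m$, with $m$ finite but arbitrary, *admissible for $\mu$* if

$$\|F(x)\|\le1\ \text{ for all }x,\qquad \mathbb E_\mu FF^\top\preceq I/l,\qquad \mathcal E_\mu(F)\le\varepsilon. \tag{1}$$

For a bounded measurable weight $a>0$, define the following suprema over admissible $F$:

$$\mathcal V(a,\mu)=\sup\mathbb E_\mu\, a\|F\|^2,\qquad V_{\rm sq}(\mu)=\mathcal V(1,\mu),\qquad V_{\rm cl}(\mu)=\sup\mathbb E_\mu\|F\|. \tag{2}$$

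These quantities involve no labels. Constant functions show that $V_{\rm sq}\ge1/l$ and $V_{\rm cl}\ge1/\sqrt l$.

### 2.3. Proposed algorithm

Let $X_1,\dots,X_n$ be the inputs. The first $l$ have labels $Y_1,\dots,Y_l$, and $X_n$ is the test point. Let $\mu$ be the empirical measure of all $n$ inputs. On the finite-dimensional space $L^2(\mu)$, define the Laplacian

$$(Lf)(x)=\int k(x,x')\,(f(x)-f(x'))\,d\mu(x'),$$

so that $\langle f,Lf\rangle=\mathcal E_\mu(f)$. Operators act on vector-valued functions coordinatewise.

Take a number $t\ge0$ and functions $a>0$ and $u\ge0$ on the sample. Let $A$ and $U$ be multiplication by $a$ and $u$, and put

$$\Omega=tL+U,\qquad M=(A-\Omega)_+,\qquad J(a,t,u)=t\varepsilon+\mathbb E_\mu u+\frac{\operatorname{tr}M}{l}. \tag{3}$$

Here $(\cdot)_+$ replaces negative eigenvalues by zero.

The first stage of SDIM ignores the labels and solves

$$\min_{t,u}J(1,t,u)\quad\text{for sq},\qquad\qquad \min_{a,t,u}\ J(a,t,u)+\mathbb E_\mu(1/a)\quad\text{for cl}. \tag{4}$$

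Both are semidefinite programs of size polynomial in $n$. Ties are broken by a rule that depends only on $\mu$.

The second stage uses the labels. With $e_y$ the $y$-th unit vector, let

$$z(x)=\frac1{l\,\mu(\{x\})}\sum_{i\le l}\mathbf 1[X_i=x]\,e_{Y_i}.$$

We minimize $\langle q-z,M(q-z)\rangle+\langle q,\Omega q\rangle$ over $q$. Since $M+\Omega\succeq A\succ0$, the unique solution is

$$q=(M+\Omega)^{-1}Mz. \tag{5}$$

For sq, the output $\hat p(x)$ is the Euclidean projection of $q(x)$ onto the simplex. For cl, it is $\hat y(x)=\arg\max_y q_y(x)$.

**Theorem 1.** *For every weight $a>0$,*

$$\min_{t,u}J(a,t,u)=\mathcal V(a,\mu).$$

*Moreover, if the data are i.i.d. and $(a,t,u)$ depends only on $\mu$, then for every posterior $p$,*

$$\mathbb E\big[\,\mathbb E_\mu\, a\|q-p\|^2\ \big|\ \mu\,\big]\le J(a,t,u)\,\max\{1,\mathcal E_\mu(p)/\varepsilon\}. \tag{6}$$

*Remark 1.* SDIM is a different estimator from SMIR. Past its convexity threshold, the SMIR regularizer becomes a Laplacian *minus* a ridge term. For $a=1$ and $u=0$, the operator $M$ is the negative part of such a form, namely $tL-I$. It selects the directions in which information outweighs energy.

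*Remark 2.* The potential $u$ cannot be dropped, because the spectrum of $L$ does not determine the value. For $k(x,x')=\mathbf 1[x=x']$ on a finite set, $L=0$ under every marginal, whereas $V_{\rm sq}(P)=\sum_x\min\{P(\{x\}),1/l\}$.

## 3. Generalization Error Bounds

Throughout, $C$ and the constants in $O(\cdot)$ are absolute. They do not depend on the space, the kernel, the marginal, $c$, $l$, $n$ or $\varepsilon$. Our main result is the following.

**Theorem 2.** *Let $k$, $P$, $c\ge2$, $l\ge1$ and $\varepsilon>0$ be as in Section 2.1, and let $*\in\{{\rm sq},{\rm cl}\}$.*

1. *The minimax risk satisfies $R_*(P)\ge V_*(P)/1280$.*
2. *Suppose that $n$ is a multiple of four, $n\ge2l$ and $n\varepsilon\ge\ln n$. Then SDIM for the loss $*$, which is given $k$ and $\varepsilon$ but not $P$, has risk at most $C\,V_*(P)$ for every $p\in\mathcal P_\varepsilon$.*

*Hence $R_*(P)$, $V_*(P)$ and the worst-case risk of SDIM agree up to absolute constants.*

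Divisibility by four is only a convenience. An additive error of $1/l$ in solving (4) changes only $C$, so polynomial time suffices.

The main difficulty in the upper bound is that the program on the sample might overfit. A function can be smooth on the sample merely because the points that would make it rough were not drawn. The next theorem controls this effect.

**Theorem 3.** *Let $\mu$ be the empirical measure of $n$ i.i.d. points from $P$, where $n$ is a multiple of four and $n\varepsilon\ge\ln n$. For every fixed bounded measurable weight $a>0$,*

$$\mathbb E\,\mathcal V(a,\mu)\le C\,\mathcal V(a,P).$$

Standard perturbation bounds for kernel operators have additive error of order $n^{-1/2}$ (Rosasco et al., 2010), so they resolve energy $\varepsilon$ only when $n\gtrsim1/\varepsilon^2$. Our proof extends functions from the sample to the population at the cost of a constant factor in energy and an additive error $O(\ln n/n)$.

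The lower bound in Theorem 2 uses noisy labels. Information maximization is most appealing when labels are deterministic, that is, when every $p(x)$ is a unit vector. The energy is then the weight of the cut between the classes. In this case SDIM remains competitive after a square-root loss, as in Cheeger's inequality.

**Theorem 4.** *Let $0<r<1$ and $l'\ge1$. Suppose that some learner knowing $P$ and using $l'$ labels has error at most $r/360$ on every deterministic binary labeling of energy at most $90\sqrt{\bar d\varepsilon/r}$. Let $l=\lceil600\,l'/r\rceil$, and let $n$ be as in Theorem 2.*

*Then $V_{\rm sq}(P)\le r$. Moreover, the classifier $\arg\max_y\hat p_y$ given by SDIM for sq has error at most $Cr$ on every deterministic labeling of energy at most $\varepsilon$, with any number of classes.*

## 4. Related Works

*Linear minimax estimation.* In the Gaussian sequence model, linear estimators are optimal up to a constant on orthosymmetric, quadratically convex sets (Donoho et al., 1990). Our class combines an ellipsoid in the Laplacian eigenbasis with a bound at every point, and is generally not orthosymmetric.

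The closest work is that of Juditsky & Nemirovski (2018). They design linear estimators by semidefinite programming for intersections of ellipsoids, with Gaussian observations and a known design. They prove optimality up to a logarithmic factor that grows with the number of ellipsoids. We borrow their strategy of obtaining the estimator and a Gaussian prior from a pair of dual programs. We avoid the logarithm because, for a nonnegative kernel, clipping a function never increases its energy.

Pathak et al. (2024) obtain constant-factor results for a single ellipsoid under a random design with known law. Without the pointwise bounds, however, the class can be much larger, as Remark 2 shows. For general bounded classes, metric entropy describes the minimax rate (Yang & Barron, 1999; Prasadan & Neykov, 2024). The corresponding estimators search over packings in a known metric.

*Learning on graphs.* Upper bounds for graph regularization and spectral features include those of Belkin et al. (2004), HaoChen et al. (2021) and Oberman (2026). Matching rates are known under an eigenvalue growth condition (Kirichenko & van Zanten, 2018) and for regular densities in low dimension (Green et al., 2021). Cesa-Bianchi et al. (2013) obtain near-optimal bounds on general graphs, in an online model and for a cut size weighted by effective resistances. Table 1 summarizes the closest statistical results.

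*Table 1. Minimax results related to Theorem 2.*

| Work | Design | Design must be known | Main limitation |
|---|---|---|---|
| Green et al. (2021) | regular density | no | geometric assumptions |
| Juditsky & Nemirovski (2018) | fixed | yes | logarithmic gap |
| Pathak et al. (2024) | arbitrary | yes | no pointwise bounds |
| Prasadan & Neykov (2024) | arbitrary | yes | exhaustive search |
| SDIM | arbitrary | no | Laplacian energy classes only |

*Competing with a known marginal.* This benchmark comes from fixed-distribution learning (Benedek & Itai, 1991) and smart learning (Darnstädt & Simon, 2011). Dughmi & Pour (2026) study a relaxed version for arbitrary hypothesis classes. They show that unlabeled data can save labels there, but not in general for oracle-efficient learners. Theorem 2 meets the unrelaxed benchmark efficiently, up to a constant, for a specific family of classes.

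*Techniques.* Eliminating the center of a star and then applying matrix concentration is familiar from Laplacian solvers (Kyng & Sachdeva, 2016). We combine it with a ghost sample to remove the dimension. Theorem 4 uses Gaussian rounding in the manner of Goemans & Williamson (1995). The weakness of linear methods on coordinate functions, used below, is in the spirit of Warmuth & Vishwanathan (2005).

## 5. Examples

The first example shows that order $1/\varepsilon$ inputs are necessary.

**Proposition 5.** *For every $n$ there are a kernel and a finite family of marginals with the following properties.*

1. *Each marginal satisfies $V_{\rm cl}^2\le V_{\rm sq}\le 2/l+16n\varepsilon$ for all $l$ and $\varepsilon$.*
2. *Every learner that sees $n$ examples, even all labeled, and is not told the marginal has risk at least $1/4$ on one of these marginals with a posterior of energy zero. This holds for either loss.*

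Thus, when $l$ is large and $n\varepsilon$ is small, no learner stays within a fixed factor of $R_*(P)$ on all marginals.

The second example shows that the square root in Theorem 4 is necessary for analytical solutions. For labels in $\{\pm1\}$, call a learner *linear* if it predicts $\operatorname{sign}(w_0+\sum_{i\le l}w_iY_i)$. The weights may depend arbitrarily on $P$, the inputs and the test point, but not on the labels. The binary decision rules of SMIR and SDIM are linear.

**Proposition 6.** *For every $\delta>0$ there is $b>0$ such that the following holds for every integer $K\ge3$. Let $P$ be uniform on $\{\pm1\}^D$, let $k(x,x')=(K-1)^{-\|x-x'\|^2/4}$ be the Gaussian kernel, and put $\varepsilon=\bar d/K$.*

1. *Some learner has error at most $\delta$ on all deterministic binary labelings of energy at most $b\sqrt{\bar d\varepsilon}$, using $O_{\delta,K}(\ln 2D)$ labels.*
2. *Every linear learner with $l\le D/50-1$ labels has error above $1/4$ on some balanced deterministic labeling of energy $\varepsilon$.*

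The ratio of the two energy levels is $b\sqrt K$, which can be arbitrarily large.

## 6. Conclusions

For posteriors of bounded Laplacian energy, a semidefinite relaxation of information maximization determines the minimax risk on every marginal, up to an absolute constant. Its dual gives an analytical solution that attains this risk from a nearly minimal number of inputs. For deterministic labels, the price of an analytical solution is a square root in the energy.

Some limitations remain. The constants are large and we have run no experiments. The algorithm takes $\varepsilon$ as an input, and its first stage is solved with the test point included. We do not know whether the logarithm in the condition $n\varepsilon\ge\ln n$ is needed.

## References

Belkin, M., Matveeva, I., and Niyogi, P. Regularization and semi-supervised learning on large graphs. In *COLT*, 2004.

Benedek, G. and Itai, A. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.

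Bourgain, J. On the distribution of the Fourier spectrum of Boolean functions. *Israel Journal of Mathematics*, 2002.

Cesa-Bianchi, N., Gentile, C., Vitale, F., and Zappella, G. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013.

Darnstädt, M. and Simon, H. U. Smart PAC-learners. *Theoretical Computer Science*, 2011.

Donoho, D., Liu, R., and MacGibbon, B. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 1990.

Dughmi, S. and Pour, A. F. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

Goemans, M. and Williamson, D. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 1995.

Green, A., Balakrishnan, S., and Tibshirani, R. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. In *AISTATS*, 2021.

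HaoChen, J., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In *NeurIPS*, 2021.

Juditsky, A. and Nemirovski, A. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 2018.

Kindler, G. and O'Donnell, R. Gaussian noise sensitivity and Fourier tails. In *CCC*, 2012.

Kirichenko, A. and van Zanten, H. Minimax lower bounds for function estimation on graphs. *Electronic Journal of Statistics*, 2018.

Kyng, R. and Sachdeva, S. Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. In *FOCS*, 2016.

Niu, G., Jitkrittum, W., Dai, B., Hachiya, H., and Sugiyama, M. Squared-loss mutual information regularization: A novel information-theoretic approach to semi-supervised learning. In *ICML*, 2013.

Oberman, A. M. Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513, 2026.

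Pathak, R., Wainwright, M., and Xiao, L. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Annals of Statistics*, 2024.

Prasadan, A. and Neykov, M. Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. Preprint, 2024.

Rosasco, L., Belkin, M., and De Vito, E. On learning with integral operators. *JMLR*, 2010.

Sugiyama, M., Yamada, M., Kimura, M., and Hachiya, H. On information-maximization clustering: Tuning parameter selection and analytic solution. In *ICML*, 2011.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Warmuth, M. and Vishwanathan, S. V. N. Leaving the span. In *COLT*, 2005.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

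Zhu, X., Ghahramani, Z., and Lafferty, J. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.

# Appendix: Supplementary Material

All optimizers below are chosen measurably.

## A. Proof of Theorem 1

*Duality.* Associate with $F$ the operator $\Sigma$ on $L^2(\mu)$ whose kernel is $\langle F(x),F(x')\rangle$. Every positive semidefinite operator arises in this way, and $\Sigma$ has the same nonzero eigenvalues as $\mathbb E_\mu FF^\top$. Hence

$$\mathcal V(a,\mu)=\max\{\operatorname{tr}A\Sigma:\ 0\preceq\Sigma\preceq I/l,\ \ \operatorname{tr}L\Sigma\le\varepsilon,\ \ \Sigma(x,x)\le1\ \forall x\}.$$

Give the last two kinds of constraint the multipliers $t$ and $u(x)\mu(\{x\})$. The dual function is

$$t\varepsilon+\mathbb E_\mu u+\max_{0\preceq\Sigma\preceq I/l}\operatorname{tr}(A-\Omega)\Sigma=J(a,t,u).$$

The point $\Sigma=0$ satisfies the dualized constraints strictly, so Slater's condition gives equality and attainment. Since $\mathcal V(a,\mu)\ge\mathbb E_\mu a/l$, the minimum over $a$ in (4) is also attained.

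*Risk.* Let $H=(M+\Omega)^{-1}M$, so that $I-H=(M+\Omega)^{-1}\Omega$. From $A\preceq M+\Omega$ we get

$$H^*AH\preceq M(M+\Omega)^{-1}M\preceq M,\qquad (I-H)^*A(I-H)\preceq\Omega(M+\Omega)^{-1}\Omega\preceq\Omega.$$

Write $H(x,x')$ for the kernel of $H$ with respect to $\mu$. Then $q$ is the average of the functions $\xi_i=H(\cdot,X_i)e_{Y_i}$ over $i\le l$.

Given $\mu$, the labeled inputs are sampled without replacement from the $n$ inputs. Each $\xi_i$ has mean $Hp$. In the inner product weighted by $a$, its second moment is $\operatorname{tr}H^*AH$. Distinct centered $\xi_i$ have nonpositive expected inner product, because labels are conditionally independent and sampling is without replacement. So the variance of $q$ is at most $\operatorname{tr}M/l$.

Since $\|p(x)\|\le1$, the squared bias is at most

$$\langle p,\Omega p\rangle\le t\,\mathcal E_\mu(p)+\mathbb E_\mu u.$$

Adding the two bounds proves (6). □

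## B. Derivation of the Error Bounds

This appendix proves Theorem 2. The upper bound uses Theorem 3, which is proved in Appendix C.

### B.1. Lower bound

Fix a learner and a function $F$ admissible for $P$. For a standard Gaussian vector $\theta$, put

$$f_\theta(x)=\tfrac14\operatorname{clip}\langle F(x),\theta\rangle,\qquad p_\theta=\big(\tfrac{1+f_\theta}2,\tfrac{1-f_\theta}2,0,\dots,0\big),$$

where clip is the projection onto $[-1,1]$. Clipping is a contraction and $k\ge0$, so $\mathbb E\,\mathcal E_P(p_\theta)\le\varepsilon/32$. The set $\Gamma=\{\theta:p_\theta\in\mathcal P_\varepsilon\}$ therefore has probability at least $31/32$.

Fix $x$ with $\sigma=\|F(x)\|>0$. Let $v=F(x)/\sigma$ and $Z=\langle v,\theta\rangle$, and consider the reflection $\theta'=\theta-2Zv$. It preserves the Gaussian law and the event

$$\Gamma_x=\{\theta\in\Gamma,\ \theta'\in\Gamma,\ 1/2\le|Z|\le1\}.$$

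This event has probability at least $0.29-1/16>1/5$. On it, $f_{\theta'}(x)=-f_\theta(x)$ and $|f_\theta(x)|\ge\sigma/8$.

Bound the Kullback–Leibler divergence of one example by its $\chi^2$ divergence. On $\Gamma_x$, the divergence between the labeled samples under $\theta$ and $\theta'$ is then at most

$$l\,\mathbb E_P\frac{(f_\theta-f_{\theta'})^2}{1-f_{\theta'}^2}\le\frac{4Z^2}{15}\,l\,\mathbb E_P\langle F,v\rangle^2\le\frac4{15}.$$

By Pinsker's inequality, their total variation distance is below $1/2$.

For any prediction at $x$, the losses under $\theta$ and $\theta'$ add up to at least $\beta(x)$, where $\beta(x)=\sigma^2/64$ for sq and $\beta(x)=\sigma/8$ for cl. So the two expected losses add up to at least $\beta(x)/2$. Averaging over $\Gamma_x$ and using its symmetry gives

$$\mathbb E_\theta\big[\mathbf 1_\Gamma\cdot(\text{expected loss at $x$ under }p_\theta)\big]\ge\beta(x)/20.$$

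The prior does not depend on $x$, so we may integrate over $x$. Thus the worst-case risk is at least $\mathbb E_P\|F\|^2/1280$ for sq and $\mathbb E_P\|F\|/160$ for cl. Taking the supremum over $F$ proves the first claim. □

### B.2. Upper bound

The classification case needs a suitable weight. The following lemma is a simple instance of Maurey's factorization argument.

**Lemma 7 (Weight Lemma).** *Let $V=V_{\rm cl}(P)$. There is a measurable $\omega:\mathcal X\to[V,2]$ with $\mathbb E_P\,\omega\le2V$ and $\mathcal V(1/\omega,P)\le2V$.*

*Proof.* If $F$ and $F'$ are admissible, then so is $(\sqrt\alpha F,\sqrt{1-\alpha}F')$ for $\alpha\in[0,1]$. The covariance constraint for it follows from the Cauchy–Schwarz inequality. Hence the functions $\varphi=\|F\|^2$ form a convex set, whose closure in $L^2(P)$ is weakly compact.

The concave continuous functional $\mathbb E_P\sqrt{\varphi+V^2}$ attains its maximum on this closure at some $\varphi_0$. Put $\omega=\sqrt{\varphi_0+V^2}$. The maximum value is $\mathbb E_P\,\omega\le2V$. First-order optimality gives, for every $\varphi$ in the set,

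$$\mathbb E_P(\varphi/\omega)\le\mathbb E_P(\varphi_0/\omega)\le\mathbb E_P\,\omega.\qquad\square$$

Now fix $p\in\mathcal P_\varepsilon$. The empirical energy $\mathcal E_\mu(p)$ is at most a U-statistic $W$ whose kernel lies in $[0,1]$ and has mean at most $\varepsilon$. This statistic is an average, over perfect matchings, of means of $n/2$ independent terms. By Jensen's inequality,

$$\mathbb E\,e^{nW/2}\le e^{(e-1)n\varepsilon/2}.$$

Markov's inequality gives $\Pr\{\mathcal E_\mu(p)>4\varepsilon\}\le e^{-n\varepsilon}\le1/n$.

The function $q$ is unchanged when $X_{l+1},\dots,X_n$ are permuted. The risk at $X_n$ is therefore at most $n/(n-l)\le2$ times the expected average loss under $\mu$.

The squared loss is at most 2, and projection onto the simplex does not increase it. Theorems 1 and 3 bound the risk by

$$8\,\mathbb E\,\mathcal V(1,\mu)+4/n=O(V_{\rm sq}(P)),$$

where we used $1/n\le1/l\le V_{\rm sq}(P)$.

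The excess classification loss at $x$ is at most 1. It is also at most

$$\sqrt2\,\|q(x)-p(x)\|\le\frac1{a(x)}+a(x)\|q(x)-p(x)\|^2.$$

Apply (6), and compare the minimum in (4) with the choice $a=1/\omega$ from Lemma 7. The risk is at most

$$8\,\mathbb E\big[\mathbb E_\mu\,\omega+\mathcal V(1/\omega,\mu)\big]+2/n.$$

By Theorem 3 and Lemma 7, this is $O(V_{\rm cl}(P))$. □

## C. Proof of Theorem 3

### C.1. Definitions

Let $(\mathcal Z,\nu)$ be a probability space and let $\kappa:\mathcal X\times\mathcal Z\to[0,1]$ be measurable. Let $G$ map $\mathcal Z$ to the unit ball of $\mathbb R^m$, and let $\Lambda\succeq0$ be an $m\times m$ matrix. The *star energy* at $x$ is

$$S_x(G,\Lambda)=\min_{b\in\mathbb R^m}\Big\{\int\kappa(x,z)\|G(z)-b\|^2\,d\nu(z)+b^\top\Lambda b\Big\}.$$

Put $w=\int\kappa(x,z)\,d\nu(z)$. If $w=0$, then $S_x=0$ and we set $b_x=0$. Otherwise let $\bar G=w^{-1}\int\kappa(x,z)G(z)\,d\nu(z)$. The minimizer is then $b_x=w(wI+\Lambda)^{-1}\bar G$, which lies in the unit ball.

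In an eigenbasis of $\Lambda$ with eigenvalues $\lambda_j$,

$$S_x(G,\Lambda)=\int\kappa(x,z)\|G(z)-\bar G\|^2\,d\nu(z)+\sum_j\frac{w\lambda_j}{w+\lambda_j}\,\bar G_j^2. \tag{7}$$

Taking $b=0$ shows that $S_x\le w$. The gradient of $S_x$ in $\Lambda$ is $b_xb_x^\top$.

### C.2. Concentration of star energies

**Lemma 8 (Star Lemma).** *Let $\hat P$ be the empirical measure of $N$ i.i.d. points from $P$, and put $\rho_N=(4\ln(2N^2+1)+22)/N$. Let $\nu$, $\kappa$ and a measurable function $s\ge0$ be fixed. Let $G$ and $\Lambda$ be random, with arbitrary dependence on the sample. Then*

$$\mathbb E\int S_x(G,\Lambda)\,dP\le4\,\mathbb E\int S_x(G,\Lambda)\,d\hat P+\rho_N, \tag{8}$$

$$\mathbb E\int S_x(G,s(x)I)\,d\hat P\le2\,\mathbb E\int S_x(G,s(x)I)\,dP+\rho_N. \tag{9}$$

*Proof.* Draw a ghost sample $z_1,\dots,z_N$ from $\nu$, independently of everything else. Let $S'_x$ be the star energy with $\nu$ replaced by the empirical measure of this sample.

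*The ghost sample has small bias.* For fixed $x$, $G$ and $\Lambda$, we claim that

$$S_x-20/N\le\mathbb E S'_x\le S_x. \tag{10}$$

Assume $w>0$, since otherwise both energies vanish. Put $w_j=\kappa(x,z_j)$, $W=\sum_jw_j$, $h=Nw=\mathbb EW$ and $v_j=G(z_j)-b_x$. Define

$$Q=\sum_jw_j\|v_j\|^2+Nb_x^\top\Lambda b_x,\qquad \xi=\sum_jw_jv_j-N\Lambda b_x.$$

Then $\mathbb EQ=NS_x$. Optimality of $b_x$ gives $\mathbb E\xi=0$. Since $\|v_j\|\le2$ and $w_j^2\le w_j$, we have $\mathbb E\|\xi\|^2\le4h$.

The gain from reoptimizing $b$ is $R=Q-NS'_x\ge0$. There are two cases.

- If $W\ge h/2$, completing the square gives $R\le\|\xi\|^2/W\le2\|\xi\|^2/h$.
- If $W<h/2$, then $R\le Q\le4W+NS_x\le3h$. This event has probability at most $4/h$, by Chebyshev's inequality and $\operatorname{Var}W\le h$.

So $\mathbb ER\le8+12$, which proves (10).

*A matrix inequality.* Let $B_1,\dots,B_N$ be i.i.d. symmetric matrices of order $D$ with $0\preceq B_i\preceq I$. Let $\bar B$ be their expectation and $\hat B$ their average. We use the following consequence of Lieb's theorem (Tropp, 2012): for fixed symmetric $H$ and independent symmetric $Z_i$,

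$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{Z_i}\Big).$$

Since $\log\mathbb Ee^{\tau B_i}\preceq(e^\tau-1)\bar B$, it gives

$$\mathbb E\operatorname{tr}\exp\big(N\tau\hat B-N(e^\tau-1)\bar B\big)\le D.$$

Pad the matrices with a zero row and column, take $\tau=\pm1$, and apply Jensen's inequality. We obtain

$$\mathbb E\,\lambda_{\max}(\hat B-2\bar B)_+\le\frac{\ln(D+1)}N,\qquad \mathbb E\,\lambda_{\max}(\bar B-2\hat B)_+\le\frac{2\ln(D+1)}N. \tag{11}$$

*Conclusion.* Condition on the ghost sample. For a scalar function with values $g\in\mathbb R^N$ on it, and a scalar $\lambda\ge0$,

$$S'_x(g,\lambda)=g^\top B_x^\lambda g/N,$$

where $0\preceq B_x^\lambda\preceq I$ does not depend on $g$. In any orthonormal basis, the coordinates $g_j$ of $G$ satisfy $\sum_j\|g_j\|^2/N\le1$. So the first bound in (11), applied to the matrices $B_x^{s(x)}$, controls all $G$ at once. Together with (10), it proves (9).

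For (8), round each eigenvalue of $\Lambda$ down to the grid

$$\{0\}\cup\{2^{-j}:j\ge0,\ 2^{-j}\ge1/N\},$$

and call the result $\Lambda^\circ$. Formula (7), with $w\le1$ and $\|\bar G\|\le1$, shows that

$$S'_x(G,\Lambda^\circ)\le S'_x(G,\Lambda)\le2S'_x(G,\Lambda^\circ)+2/N.$$

The grid has at most $2N$ elements. Apply the second bound in (11) to the direct sum of the $B_x^\lambda$ over the grid, which has order at most $2N^2$. Summing over an eigenbasis of $\Lambda$ gives

$$\mathbb E\int S'_x(G,\Lambda^\circ)\,dP\le2\,\mathbb E\int S'_x(G,\Lambda^\circ)\,d\hat P+\frac{2\ln(2N^2+1)}N.$$

The last two displays and (10) prove (8). □

### C.3. From the sample to the population

Let $F$, with values in $\mathbb R^n$, attain $\mathcal V(a,\mu)$. Split the sample into four blocks of size $N=n/4$, with empirical measures $\mu_0,\dots,\mu_3$. Since $\mu_i\le4\mu$, we have $\mathbb E_{\mu_i}FF^\top\preceq4I/l$. The assumption on $n$ gives $\rho_N=O(\varepsilon)$.

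#### C.3.1. Step 1: Extension

We construct a random function $G$ on $\mathcal X$, with values in the unit ball, such that

$$\mathbb E_PGG^\top\preceq\frac{16}lI,\qquad \mathbb E\,\mathcal E_P(G)=O(\varepsilon),\qquad \mathbb E\iint k(x,z)\|F(x)-G(z)\|^2\,d\mu_0(x)\,dP(z)=O(\varepsilon). \tag{12}$$

We maintain four layers $(F_i,\nu_i)$, initially $(F,\mu_i)$. Put

$$T_{ij}=\iint k(x,z)\|F_i(x)-F_j(z)\|^2\,d\nu_i(x)\,d\nu_j(z),\qquad T_i=\sum_{j\ne i}T_{ij},\qquad T=\sum_{i<j}T_{ij}.$$

Initially $T\le16\,\mathcal E_\mu(F)\le16\varepsilon$. We replace layers $1$, $2$ and $3$ in turn by layers whose measure is $P$.

To replace layer $i$, let $\mathcal Z$ be the disjoint union of the other three layers. Let $\nu$ be the average of their measures, let $G^{(i)}$ consist of their functions, and let $\kappa$ be $k$ on each of them. Choose $\Lambda\succeq0$ to maximize

$$\int S_x(G^{(i)},\Lambda)\,dP-\frac{16}l\operatorname{tr}\Lambda.$$

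Since $0\le S_x\le1$, a maximizer exists and has $\operatorname{tr}\Lambda\le l/16$. The new layer is $(x\mapsto b_x,\,P)$. First-order optimality in $\Lambda$ gives

$$\int b_xb_x^\top dP\preceq\frac{16}lI,\qquad \int b_x^\top\Lambda b_x\,dP=\frac{16}l\operatorname{tr}\Lambda.$$

Using the second relation under $P$, and the trial value $b=F(x)$ under $\mu_i$, we get

$$\int S_x\,dP=\frac{T_i^{\rm new}}3+\frac{16}l\operatorname{tr}\Lambda,\qquad \int S_x\,d\mu_i\le\frac{T_i^{\rm old}}3+\frac4l\operatorname{tr}\Lambda.$$

Condition on the blocks other than $i$. Each of the other three layer measures is either $P$ or the empirical measure of one of those blocks, so $\nu$ is now fixed. Block $i$ is still an i.i.d. sample. The function $G^{(i)}$ and the matrix $\Lambda$ depend on it, which Lemma 8 allows. In (8) the trace terms cancel, and we obtain

$$\mathbb E\,T_i^{\rm new}\le4\,\mathbb E\,T_i^{\rm old}+3\rho_N.$$

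After the three replacements, $\mathbb E\,T=O(\varepsilon)$.

Take $G=F_1$. The first and third claims of (12) are immediate. For the second, note that

$$\|F_1(x)-F_1(z)\|^2\le3\big(\|F_1(x)-F_2(z)\|^2+\|F_2(z)-F_3(x)\|^2+\|F_3(x)-F_1(z)\|^2\big).$$

Multiplying by $k(x,z)$ and integrating gives $2\,\mathcal E_P(G)\le3T$.

#### C.3.2. Step 2: Points of low degree

Write $V=\mathcal V(a,P)>0$, and define

$$s(x)=\frac{\varepsilon\,a(x)}{2V},\qquad \mathcal L=\{x:d(x)\le s(x)\}.$$

Let $\mathcal H$ be the finite set of atoms in $\mathcal L$ with mass at least $1/l$, and put

$$\gamma=\sum_{x\in\mathcal H}\frac{a(x)}l+\int_{\mathcal L\setminus\mathcal H}a\,dP.$$

We claim that $\gamma\le2V$. Partition $\mathcal L\setminus\mathcal H$ into finitely many cells of mass at most $1/l$. Give each cell and each point of $\mathcal H$ its own coordinate. Define $F^\circ$ to be the corresponding unit vector on each cell, that unit vector divided by $\sqrt{lP(\{x\})}$ at $x\in\mathcal H$, and zero outside $\mathcal L$.

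This function satisfies the first two constraints in (1), and $\mathbb E_P\,a\|F^\circ\|^2=\gamma$. Its entries are nonnegative, so

$$\mathcal E_P(F^\circ)\le\mathbb E_P\,d\,\|F^\circ\|^2\le\frac{\varepsilon\gamma}{2V}.$$

If $\gamma>2V$, then $\sqrt{2V/\gamma}\,F^\circ$ would be admissible with value $2V$, a contradiction. This proves the claim.

The covariance constraint on $F$ gives $\mu(\{x\})\|F(x)\|^2\le1/l$ at every point. We use this on $\mathcal H$ and $\|F\|\le1$ on the rest of $\mathcal L$ to obtain

$$\mathbb E\int_{\mathcal L}a\|F\|^2\,d\mu\le\gamma\le2V. \tag{13}$$

#### C.3.3. Step 3: Points of high degree

Now take $\nu=P$ and $\kappa=k$, and write $S_x=S_x(G,s(x)I)$. For $x\notin\mathcal L$ we have $d(x)>s(x)$, so (7) gives $S_x\ge s(x)\|\bar G\|^2/2$. With Jensen's inequality,

$$\begin{aligned}s(x)\|F(x)\|^2&\le2d(x)\|F(x)-\bar G\|^2+2s(x)\|\bar G\|^2\\&\le2\int k(x,z)\|F(x)-G(z)\|^2\,dP(z)+4S_x.\end{aligned}$$

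Integrate against $\mu_0$ and apply (12) and (9):

$$\mathbb E\int_{\mathcal L^c}s\|F\|^2\,d\mu_0\le O(\varepsilon)+8\,\mathbb E\int S_x\,dP.$$

Dividing $G$ by the square root of $16+\mathcal E_P(G)/\varepsilon$ makes it admissible for $P$. Therefore $\mathbb E_P\,s\|G\|^2\le8\varepsilon+\mathcal E_P(G)/2$. The trial value $b=G(x)$ now gives

$$\int S_x\,dP\le2\,\mathcal E_P(G)+\mathbb E_P\,s\|G\|^2\le\tfrac52\,\mathcal E_P(G)+8\varepsilon,$$

which has expectation $O(\varepsilon)$. By the definition of $s$,

$$\mathbb E\int_{\mathcal L^c}a\|F\|^2\,d\mu_0=O(V).$$

The same argument applies with any block in the role of block $0$. Averaging over the four blocks and adding (13) proves the theorem. □

## D. Proof of Theorem 4

Suppose that $V_{\rm sq}(P)>r$, and take an admissible $F$ with $\mathbb E_P\|F\|^2>r$. Put $\sigma(x)=\|F(x)\|$ and $\mathcal S=\{x:\sigma(x)^2\ge r/2\}$. Then $\int_{\mathcal S}\sigma^2\,dP\ge r/2$.

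Let $\theta$ be a standard Gaussian vector, and let $\zeta$ be independent and uniform on $[-\sqrt{r/2},\sqrt{r/2}]$. Label $x$ by $\mathbf 1[\langle F(x),\theta\rangle>\zeta]$. Two points $x$ and $x'$ receive different labels with probability at most $\|F(x)-F(x')\|/\sqrt{2r}$. By the Cauchy–Schwarz inequality, the expected energy of the labeling is at most $\sqrt{\bar d\varepsilon/r}$. So the event $\Gamma$ that the energy is at most $90\sqrt{\bar d\varepsilon/r}$ fails with probability at most $1/90$.

Let $\mathcal D$ consist of $\zeta$, the $l'$ labeled examples and the randomness of the assumed learner. Only the labels depend on $\theta$, so the mutual information between $\theta$ and $\mathcal D$ is at most $l'\ln2$.

Talagrand's (1996) inequality states that any law can be coupled with the standard Gaussian so that the expected squared distance is at most twice its Kullback–Leibler divergence from that Gaussian. Apply it to the law of $\theta$ given $\mathcal D$. This yields a standard Gaussian $\theta'$, independent of $\mathcal D$, with $\mathbb E\|\theta-\theta'\|^2\le2l'\ln2$. For $\Delta(x)=\langle F(x),\theta-\theta'\rangle$, the covariance constraint gives

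$$\int\mathbb E\,\Delta(x)^2\,dP\le\frac{2l'\ln2}l<\frac r{360}.$$

Fix $x\in\mathcal S$, so that $|\zeta|\le\sigma(x)$. Given $\mathcal D$, the variable $\langle F(x),\theta'\rangle$ exceeds $2\sigma(x)$ with probability more than $1/45$. It falls below $-2\sigma(x)$ with the same probability. Whatever the learner predicts, one of these two events forces an error unless $|\Delta(x)|>\sigma(x)$. Hence

$$\Pr\{\Gamma\text{ holds and the learner errs at }x\}\ge\frac1{90}-\frac{\mathbb E\,\Delta(x)^2}{\sigma(x)^2}.$$

Multiply by $\sigma(x)^2\le1$ and integrate over $\mathcal S$. It follows that some labeling satisfying the energy bound has error above $r/180-r/360=r/360$. This contradicts the assumption, so $V_{\rm sq}(P)\le r$.

Finally, if $p(x)$ is a unit vector and $\arg\max_y\hat p_y(x)$ is wrong, then $\|\hat p(x)-p(x)\|^2\ge1/2$. Theorem 2 now gives error $O(r)$. □

## E. Proofs for the Examples

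### E.1. Proof of Proposition 5

Put $m=4n$. Let $\mathcal X$ be the cells $(i,j)$ of a $2m\times2m$ array, with

$$k\big((i,j),(i',j')\big)=\tfrac12\big(\mathbf 1[i=i']+\mathbf 1[j=j']\big).$$

Color $m$ rows and $m$ columns positive and the others negative. Let $P$ be uniform on the cells whose row and column have the same color, and let that color be the label. This labeling has energy zero.

Let $E_{\rm row}$ and $E_{\rm col}$ be the conditional expectations given the row and the column. On $L^2(P)$,

$$L=\frac{(I-E_{\rm row})+(I-E_{\rm col})}{4m}.$$

The eigenvalue $0$ has multiplicity two, and all other eigenvalues are at least $1/(4m)$. The duality in Theorem 1, with $t=4m$ and $u=0$, gives $V_{\rm sq}\le16n\varepsilon+2/l$. Jensen's inequality gives $V_{\rm cl}^2\le V_{\rm sq}$.

Now choose the coloring uniformly at random. With probability at least $3/4$, neither the row nor the column of the test point occurs among the $n$ examples. Let $r_\pm\le n$ and $s_\pm\le n$ count the observed rows and columns of each color. On this event, the posterior odds of the test label are

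$$\frac{(m-r_+)(m-s_+)}{(m-r_-)(m-s_-)}\in\Big[\frac9{16},\frac{16}9\Big].$$

Each label thus has posterior probability at least $9/25$. The conditional risk is then at least $9/25$ under either loss, and $\frac34\cdot\frac9{25}>\frac14$. □

### E.2. Proof of Proposition 6

The probability measure $k(x,x')\,dP(x')/\bar d$ is the law of $x$ after each coordinate is flipped independently with probability $1/K$. So a labeling $h:\{\pm1\}^D\to\{\pm1\}$ has energy

$$\frac{\bar d}2\sum_S\big(1-(1-2/K)^{|S|}\big)\hat h(S)^2\ \ge\ 0.4\,\bar d\sum_{|S|>K}\hat h(S)^2,$$

where $\hat h(S)$ are its Fourier coefficients.

We use the sharp form of Bourgain's (2002) theorem due to Kindler & O'Donnell (2012). There is an absolute constant $C_1$ with the following property. If $\sum_{|S|>K}\hat h(S)^2\le\beta/\sqrt K$, then $h$ differs on at most a fraction $C_1\beta$ of the cube from a Boolean function of $m$ coordinates, where $m$ depends only on $K$ and $\beta$.

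Energy at most $b\sqrt{\bar d\varepsilon}=b\bar d/\sqrt K$ gives this hypothesis with $\beta=2.5b$. Choose $b=\delta/(5C_1)$, so that the approximation error is at most $\delta/2$. There are at most $D^m2^{2^m}$ Boolean functions of $m$ coordinates. Empirical risk minimization over them has expected error at most $\delta$ with $O((m\ln D+2^m)/\delta^2)$ labels. This proves the first claim.

For the second claim, consider the $D$ labelings $h_j(x)=x_j$. They are balanced and have energy $\bar d/K=\varepsilon$. Fix the labeled inputs. These labelings produce $D$ label vectors in $\mathbb R^l$.

For any test point $x$, the $D$ corresponding predictions of a linear learner form the sign pattern of an affine function on those vectors. By Sauer's lemma, there are at most $(eD/(l+1))^{l+1}$ such patterns, and this set of patterns does not depend on $x$. The correct pattern is $x$ itself, which is uniform on the cube. By the maximal inequality for Rademacher sums, the expected normalized correlation between the two patterns is at most

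$$\sqrt{\frac{2(l+1)}D\ln\frac{eD}{l+1}}<\frac12$$

when $l+1\le D/50$. The error averaged over $j$ therefore exceeds $1/4$. □
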